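# The Worst-Case Variance of Metropolis Light Transport at a Given One-Step Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ashikhmin, Premože, Shirley and Smits gave a bound on the variance of a pixel in Metropolis Light Transport in terms of the correlation between adjacent samples. The best possible bound of this kind is studied here, for stationary reversible samplers in which every set of paths has one-step correlation at most $q<1$. For a pixel holding a fraction $\pi$ of the energy, the asymptotic variance is shown to be at most $2/(1-q)^2-1+\min(1,5\sqrt\pi)$ times that of independent sampling. For every pixel of every scene with a nonatomic path distribution, a mutation strategy is constructed whose factor is exactly $2/(1-q)^2-1$. For such scenes the largest possible correlation at each lag is also found, up to an error that is $O(\pi)$ for fixed $q>0$, uniformly in the lag. The variance bound follows from a comparison theorem that identifies an exact extremal chain for a general concave isoperimetric profile.

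## 1 Introduction

The *Metropolis Light Transport* (MLT) algorithm of Veach and Guibas [14] estimates a pixel by counting the correlated paths that pass through it. Ashikhmin et al. [1] asked what this correlation costs. Let $q$ be the correlation between the contributions of adjacent samples, and let $\tau$ be the factor by which the variance exceeds that of independent sampling. They derived $\tau\le1+2q/(1-q)^2$. They regarded this as loose and adopted $\tau\le 1+2q/(1-q)$ as their working bound.

We determine how far such a bound can be improved. As Section 2 explains, $q$ must bound the one-step correlation of every set of paths, since the correlation of one pixel gives no upper bound at all. Under this stronger hypothesis, for a stationary reversible sampler on a nonatomic path space, the worst case for a pixel with energy fraction $\pi$ satisfies

$$\frac{2}{(1-q)^2}-1\ \le\ \sup\tau\ \le\ \frac{2}{(1-q)^2}-1+\min(1,5\sqrt\pi).$$

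The left side equals $1+2q/(1-q)^2+2q/(1-q)$. So both bounds of [1] fail when $q>0$, but the one considered loose has the correct leading term as $q\to1$. The upper bound is smaller than the best previous bound we know of by a factor that tends to four as $q\to1$.

Section 2 fixes notation and reviews earlier work. We then begin with one-dimensional chains, which supply the examples (Section 3), and show that no other chain is worse (Section 4). Section 5 treats each lag separately. We close with the consequences for error estimation and the questions that remain.

## 2 Comparison between pixel correlation and conductance

Let $\mu$ be the probability distribution on paths that is proportional to their energy. Let $Y_0,Y_1,\dots$ be a stationary reversible Markov chain with distribution $\mu$ and transition operator $P$. As in Section 4 of [1], we assume that start-up bias has been removed and that the pixel filter is a box.

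A pixel is a set $A$ of paths with $\pi=\mu(A)\in(0,1)$. Put $X_j=1_A(Y_j)$, $X=\sum_{j<N}X_j$ and $R_k=\mathrm{Cov}(X_0,X_k)$. If the image has $Q$ pixels and mean luminance $\overline L$, the pixel's luminance $L=\overline LQ\pi$ is estimated by $\hat L=\overline LQX/N$. For a number $s\in[0,1]$ we write $\bar s=1-s$. Our subject is

$$\tau=\lim_{N\to\infty}\frac{V(X)}{N\pi\bar\pi}.$$

Write $F(B,U)=\Pr(Y_0\in B,\,Y_1\in U)$, and let $q(B)$ be the correlation of $1_B(Y_0)$ and $1_B(Y_1)$. With $b=\mu(B)$,

$$F(B,B^c)=(1-q(B))\,b\bar b .$$

Let $\mathcal E(g,h)=\frac12E[(g(Y_1)-g(Y_0))(h(Y_1)-h(Y_0))]$ and $\mathcal E(h)=\mathcal E(h,h)$, so that $\mathcal E(1_B)=F(B,B^c)$. Define

$$G=\sup_{h\in L^2(\mu)}\{2\,\mathrm{Cov}_\mu(1_A,h)-\mathcal E(h)\}.$$

If $\nu$ is the spectral measure of $1_A-\pi$ under $P$, the standard theory [6] gives

$$G=\int\frac{d\nu(x)}{1-x},\qquad V(X)=\int\Big[N\frac{1+x}{1-x}-\frac{2x(1-x^N)}{(1-x)^2}\Big]d\nu(x).$$

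The second term of the integrand, taken with its sign, is at most $1$ on $[-1,1)$. Hence

$$\tau=\frac{2G}{\pi\bar\pi}-1,\qquad V(X)\le\pi\bar\pi\,(N\tau+1)\quad\text{for all }N.\tag{1}$$

Equation (4) of [1] conditions on a single intermediate $X_m$. This treats the zero-one sequence as a Markov chain, which in general it is not. In fact, taking $h=1_A/(1-q(A))$ gives

$$\tau\ge\frac{1+q(A)}{1-q(A)},$$

so the working bound of [1] is a *lower* bound. This inequality is well known; see equation (17) of [4].

No upper bound in terms of $q(A)$ alone exists. Freeze the chain on a fraction $q$ of both $A$ and $A^c$, and sample independently from the rest. Then $R_k=qR_0$ for every $k\ge1$. We therefore control all sets, and we also keep track of the acceptance rate.

**Definition 1** *Let $0\le q<1$, $\Phi=1-q$ and $\Phi\le a\le1$. A $(q,a)$-strategy is a stationary reversible chain that moves from any state with probability at most $a$, and has $q(B)\le q$ whenever $0<\mu(B)<1$.*

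The choice $a=1$ places no restriction on acceptance. The condition on sets says that the conductance, as normalized by Lawler and Sokal [7], is at least $\Phi$.

Earlier upper bounds go through the spectral gap, using $\tau\le2/\mathrm{gap}-1$. For finite chains Montenegro [11] proved $\mathrm{gap}\ge2(1-\sqrt{1-\Phi^2/4})$, which gives $\tau\le(8+o(1))/\Phi^2$ as $\Phi\to0$. Lovász and Simonovits [8] gave a variance factor $4/\varphi^2$ in terms of the usual conductance $\varphi=\inf_B F(B,B^c)/\min(b,\bar b)$. Theorem 4 replaces these by $2/\Phi^2$ and $2/\varphi^2$.

Isoperimetric profiles are known to control resistances [2,9] and mixing times [12] up to constant factors. Our Theorem 3 is an exact comparison, in the spirit of Talenti's theorem for elliptic equations [13].

## 3 Ladder Analysis

We first treat chains on a line, for which $G$ can be computed. Throughout, put

$$J(s)=\min(s,\pi)-s\pi .$$

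This bounds the covariance of $1_A$ with the indicator of any set of mass $s$.

**Definition 2** *Let $(s_n)_{n\in\mathbb Z}$ increase from $0$ to $1$, with $s_0=\pi$ and $m_n=s_{n+1}-s_n$. Let $c_n>0$ satisfy $c_n+c_{n+1}\le m_n$. The* ladder *with these data is the nearest-neighbor chain on $\mathbb Z$ in which state $n$ has mass $m_n$ and $F(\{n-1\},\{n\})=c_n$. The set $B_n=\{j:j<n\}$ has mass $s_n$, and the pixel is $B_0$.*

**Lemma 1** *A ladder has $G=\sum_nJ(s_n)^2/c_n$. Suppose also that $c_n\ge I(s_n)$ for all $n$, where $I$ is continuous and concave on $[0,1]$, $I(0)=0$ and $I(s)=I(\bar s)$. Then $F(B,B^c)\ge I(\mu(B))$ for every set $B$ of states.*

**Proof** Functions $h=\mathrm{const}+\sum d_n1_{B_n}$ with finitely many nonzero $d_n$ are dense in $L^2$. For them the expression defining $G$ is $\sum(2J(s_n)d_n-c_nd_n^2)$. Maximizing each term gives the formula.

The function $x\mapsto I(\mathrm{dist}(x,\mathbb Z))$ is even and subadditive, and it agrees with $I$ on $[0,1]$. If $B$ has finitely many boundary edges, then modulo $1$ its mass is a signed sum of the corresponding $s_n$. Hence $I(\mu(B))\le\sum I(s_n)\le F(B,B^c)$, the sum being over those edges. For general $B$, make $1_B$ constant on $(-\infty,-K]$ and on $[K,\infty)$. This creates no new boundary edge, and we may let $K\to\infty$. □

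For $I(s)=s\bar s$, the second assertion is the isoperimetric property of half-lines for the logistic distribution [3]. We use it to place a ladder inside an arbitrary scene.

**Theorem 1** *Let $\mu$ be nonatomic. For every pixel and all $q,a$ as in Definition 1, there is a $(q,a)$-strategy with $q(A)=q$ and*

$$\tau=\frac{2a}{(1-q)^2}-1 .$$

**Proof** If $a=\Phi$, draw a fresh sample from $\mu$ with probability $a$, and otherwise stay. Then $R_k=q^kR_0$, and the claim holds. So assume $a>\Phi$, and define

$$r=\frac{a-\Phi}{a+\Phi},\qquad \frac{s_n}{\bar s_n}=r^{-n}\,\frac{\pi}{\bar\pi},\qquad v_n=s_n\bar s_n .\tag{2}$$

Since $m_n=s_{n+1}\bar s_n-s_n\bar s_{n+1}$, we have

$$\Phi\,(v_n+v_{n+1}+m_n^2)=\Phi\,(s_n\bar s_{n+1}+s_{n+1}\bar s_n)=a\,m_n .\tag{3}$$

Split path space into cells $C_n$ of mass $m_n$, with $A=\bigcup_{n<0}C_n$. From a path in $C_n$, draw a new path from $\mu$ conditioned on

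- $C_{n-1}$, with probability $\Phi v_n/m_n$;
- $C_{n+1}$, with probability $\Phi v_{n+1}/m_n$;
- $C_n$, with probability $\Phi m_n$.

By (3) these probabilities sum to $a$. With the remaining probability, propose an invalid path, which is rejected. The three moves satisfy detailed balance, so the Metropolis rule always accepts them.

The cell index is a ladder with $c_n=\Phi v_n$. In particular $q(A)=q$. By Lemma 1,

$$G=\frac{\pi\bar\pi}{\Phi}\sum_{n\in\mathbb Z}r^{|n|}=\pi\bar\pi\,\frac a{\Phi^2},$$

and (1) gives the value of $\tau$.

It remains to bound $q(B)$ for a set $B$ that may cut through cells. Let $\theta_n=\mu(B\cap C_n)/m_n$. Form a random set $\xi\subset\mathbb Z$ by including each $n$ independently with probability $\theta_n$. Its mass $Z$ has mean $b=\mu(B)$ and variance $\sum m_n^2\theta_n\bar\theta_n$. Then

$$F(B,B^c)=\sum_n c_n(\theta_{n-1}\bar\theta_n+\theta_n\bar\theta_{n-1})+\Phi\sum_n m_n^2\theta_n\bar\theta_n .$$

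The first sum is the expected flow out of $\xi$ in the ladder. By Lemma 1 it is at least $\Phi E[Z(1-Z)]$. The second term is $\Phi V(Z)$. Together they are at least $\Phi b\bar b$. □

As $a$ runs from $1-q$ to $1$, these strategies realize every value of $\tau$ from $(1+q)/(1-q)$ to $2/(1-q)^2-1$. Their proposals are idealized, and they are tailored to one pixel. The next example is easy to implement and affects all pixels at once.

**Theorem 2** *View the inside of a closed diffuse enclosure, with constant emission and albedo $\rho\in(0,1)$, through a pinhole camera with uniform film response. With probability $\rho/(1+\rho)$, append a cosine-sampled bounce at the light end of the path. Otherwise delete the last bounce or, if there is none, draw a new film point uniformly. This is a $(q,1)$-strategy with $q=2\rho/(1+\rho)$. Every pixel has $q(A)=q$ and*

$$\tau=\frac1{(1-q)^2}+\frac1{1-q}-1 .$$

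**Proof** Under $\mu$ the film point is uniform, there are $n$ bounces with probability $(1-\rho)\rho^n$, and each bounce is cosine distributed. So the moves satisfy detailed balance and are always accepted. Here $\Phi=(1-\rho)/(1+\rho)$.

Let $B$ have mass $b$, and let $\theta$ be the fraction of film points whose path with no bounce lies in $B$. Appending contributes at most $b\rho/(1+\rho)$ to $F(B,B)$, and by reversibility so does deleting. Redrawing the film point contributes $\Phi\theta^2$. Thus

$$F(B,B)\le qb+\Phi\theta^2 .$$

If $\theta\le b$, this gives $q(B)\le q$. If $\theta>b$, apply the same argument to $B^c$, which has the same correlation.

The pair consisting of $X_j$ and the number of bounces is a ladder. It has $c_0=\Phi\pi\bar\pi$, so $q(A)=q$. For $n\ge1$ it has $s_{-n}=\pi\rho^n$, $c_{-n}=\Phi\pi\rho^n$, $\bar s_n=\bar\pi\rho^n$ and $c_n=\Phi\bar\pi\rho^n$. Lemma 1 gives

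$$G=\frac{\pi\bar\pi}{\Phi(1-\rho)}=\pi\bar\pi\,\frac{1+\Phi}{2\Phi^2},$$

and (1) finishes the proof. □

## 4 General Analysis

We now allow any reversible chain on any state space, and show that a ladder is the worst case. For a $(q,a)$-strategy the outcome is

$$V(\hat L)\le\frac{\overline LQL}{N}\Big\{\frac{2a}{(1-q)^2}-1+\frac{\min(1,5\sqrt\pi)}a+\frac1N\Big\}.\tag{4}$$

It is no harder to let the lower bound on the flow out of a set be a general concave function of its mass.

### Proof of the comparison with a ladder

Fix $0<a\le1$. Let $I$ be concave on $[0,1]$, with $I(0)=0$, $I(s)=I(\bar s)$, and $0<I(s)<a\min(s,\bar s)$ for $0<s<1$. Associate with each $s$ the window

$$W(s)=[\,s-I(s)/a,\ s+I(s)/a\,].$$

Every chord of $I$ has slope strictly between $-a$ and $a$. So each endpoint of $W(s)$ is a strictly increasing continuous map of $[0,1]$ onto itself. There is therefore a unique sequence with

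$$s_0=\pi,\qquad a\,(s_{n+1}-s_n)=I(s_n)+I(s_{n+1})\quad(n\in\mathbb Z).\tag{5}$$

Consecutive windows $W(s_n)$ share an endpoint. Since $I>0$ on $(0,1)$, the sequence increases from $0$ to $1$, and these windows tile $(0,1)$.

**Theorem 3** *Consider all stationary reversible chains that move with probability at most $a$ and satisfy $F(B,B^c)\ge I(\mu(B))$ for every $B$. The maximum of $G$ over these chains and over sets $A$ of mass $\pi$ is*

$$\sum_{n\in\mathbb Z}\frac{J(s_n)^2}{I(s_n)},$$

*where $s_n$ is given by (5). It is attained by the ladder with $c_n=I(s_n)$.*

**Proof** That ladder moves with probability exactly $a$, by (5). Lemma 1 shows that it satisfies the flow condition and attains the stated value.

For the upper bound it suffices to consider bounded $h$, and after adding a constant we may assume $h\ge0$. Let $U_t=\{h>t\}$ and $\sigma(t)=\mu(U_t)$. Then $h=\int_0^\infty1_{U_t}\,dt$, so

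$$\mathcal E(h)=\iint\mathcal E(1_{U_t},1_{U_{t'}})\,dt\,dt' .$$

*Step 1: a lower bound on $\mathcal E(h)$.* Let $U'\subset U$ have masses $s'\le s$. The increments of $1_U$ and $1_{U'}$ never have opposite signs, so $\mathcal E(1_U,1_{U'})\ge0$. Also

$$2\,\mathcal E(1_U,1_{U'})=\mathcal E(1_U)+\mathcal E(1_{U'})-\mathcal E(1_{U\setminus U'})\ge I(s)+I(s')-a(s-s').$$

(For $a=1$, this is the bound on a symmetric copula in terms of its diagonal; see [5].) Because the endpoints of the windows increase with $s$, the two inequalities combine to give

$$\mathcal E(1_U,1_{U'})\ge\frac a2\,|W(s)\cap W(s')| .$$

Let $\omega(y)$ be the Lebesgue measure of $\{t>0:y\in W(\sigma(t))\}$, for $0<y<1$. Integrating over $t$ and $t'$ gives

$$\mathcal E(h)\ge\frac a2\int_0^1\omega(y)^2\,dy.\tag{6}$$

*Step 2: an upper bound on the covariance.* Let $\psi$ be the step function equal to $\psi_n=J(s_n)/I(s_n)$ on $W(s_n)$. We claim that

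$$J(s)\le\frac a2\int_{W(s)}\psi(y)\,dy\qquad(0\le s\le1).\tag{7}$$

Equality holds at $s=0$, at $s=1$ and at every $s_n$. Let $s_n\le s\le s_{n+1}$, and let $y_n$ be the common endpoint of $W(s_n)$ and $W(s_{n+1})$. The left endpoint of $W(s)$ lies in $W(s_n)$, and its right endpoint lies in $W(s_{n+1})$. So the integral in (7) equals

$$\psi_n\,\big(y_n-s+I(s)/a\big)+\psi_{n+1}\,\big(s+I(s)/a-y_n\big),$$

which is concave in $s$. The function $J$ is linear on $[s_n,s_{n+1}]$, because its only corner is at $s_0$. This proves (7). Consequently

$$\mathrm{Cov}_\mu(1_A,h)\le\int_0^\infty J(\sigma(t))\,dt\le\frac a2\int_0^1\psi\,\omega\,dy.\tag{8}$$

*Step 3.* By (6) and (8),

$$2\,\mathrm{Cov}_\mu(1_A,h)-\mathcal E(h)\le\frac a2\int_0^1(2\psi\omega-\omega^2)\,dy\le\frac a2\int_0^1\psi^2\,dy=\sum_n\frac{J(s_n)^2}{I(s_n)}.\qquad\square$$

### Evaluation of the bound

**Theorem 4** *The maximum of $\tau$ over all $(q,a)$-strategies, on all state spaces, for a set of mass $\pi$ is*

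$$\frac{2a}{(1-q)^2}-1+\frac\varepsilon a ,$$

*where $\varepsilon$ is the series (9) below. It satisfies $0<\varepsilon\le\min(1,5\sqrt\pi)$.*

**Proof** Apply Theorem 3 with $I(s)=\Phi s\bar s$. In this proof $s_n$ is the sequence (5), and we write $v_n=s_n\bar s_n$ and $o_n=s_n/\bar s_n$. Put $w_n=o_n/o_0$ for $n\le0$ and $w_n=o_0/o_n$ for $n\ge0$. The maximum of $G$ is then $(\pi\bar\pi/\Phi)\sum w_n$.

The recursion (5) reads

$$a\,m_n=\Phi\,(v_n+v_{n+1})=\Phi\,(s_n\bar s_{n+1}+s_{n+1}\bar s_n-m_n^2).$$

Divide it by $\bar s_n\bar s_{n+1}$ when $n<0$, and by $s_ns_{n+1}$ when $n\ge0$. In both cases we obtain

$$w_n+w_{n+1}=\Big(\frac a\Phi+m_n\Big)\,|w_{n+1}-w_n| .$$

The differences $|w_{n+1}-w_n|$ sum to $1$ over $n<0$, and to $1$ over $n\ge0$. Summing over $n$ and using (1) gives the stated maximum, with

$$\varepsilon=\sum_n(v_n+v_{n+1})\,|w_{n+1}-w_n| .\tag{9}$$

Since $0<v_n\le1/4$, we have $0<\varepsilon\le1$.

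The terms of (9) with $n<0$ contribute at most $2\pi$. For $n\ge0$, the inequality $\Phi\le a$ gives $m_n\le v_n+v_{n+1}$, and hence $s_{n+1}^2\le2s_n$. Thus $v_n+v_{n+1}\le(1+\sqrt2)\sqrt s$ for all $s\ge s_n$. Also $|w_{n+1}-w_n|=o_0\int_{s_n}^{s_{n+1}}s^{-2}\,ds$. Therefore

$$\varepsilon\le2\pi+(1+\sqrt2)\,o_0\int_\pi^1s^{-3/2}\,ds=\sqrt\pi\,\Big(2\sqrt\pi+\frac{2+2\sqrt2}{1+\sqrt\pi}\Big).$$

The last bracket is convex in $\sqrt\pi$, and is less than $5$ at both $0$ and $1$. □

Inequality (4) follows from Theorem 4 and (1).

## 5 Correlation at longer lags

The analysis in [1] rests on the geometric law $R_k=q^kR_0$. We now find the sequence that replaces it in the worst case.

Let $S_k$ be a sum of $k$ independent votes. Each vote is $+1$ with probability $\beta=(a+\Phi)/2$, is $-1$ with probability $\alpha=(a-\Phi)/2$, and is $0$ otherwise. Define

$$M_k=2\Pr(S_k<0)+\Pr(S_k=0).$$

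This is twice the probability that the majority is negative, when ties are broken by a fair coin. Note that $M_1=q$. As in [1], let $p_k=\Pr(X_k=1\mid X_0=1)$, so that $R_k/R_0=(p_k-\pi)/\bar\pi$.

**Theorem 5** *Let $\mu$ be nonatomic, let $a>\Phi$, and put $\ell=\frac12(1-\Phi^2/a^2)$. Every $(q,a)$-strategy satisfies*

$$p_k\le M_k+(1-M_k)\,\frac\pi\ell\qquad\text{for all }k\ge0.$$

*The strategy of Theorem 1 has $p_k=M_k+(1-M_k)\pi$, that is, $R_k=M_kR_0$, for all $k\ge0$.*

We follow Lovász and Simonovits [8] in tracking the largest mass that a set of given size can hold. The new ingredient is a two-set inequality that closes the recursion on the rungs of one ladder.

**Proof** *Step 1: the ladder recursion.* Take any $s_0\in(0,1)$, and define $r$, $s_n$ and $v_n$ by (2) with $s_0$ in place of $\pi$. For a sequence $z$, let

$$(Tz)(n)=z(n)+\Phi v_n\Big[\frac{z(n+1)-z(n)}{m_n}-\frac{z(n)-z(n-1)}{m_{n-1}}\Big].$$

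Substituting (2) gives

$$(Tz)(n)=(1-a)\,z(n)+(\alpha\bar s_n+\beta s_n)\,z(n+1)+(\beta\bar s_n+\alpha s_n)\,z(n-1).$$

The coefficients are nonnegative, so $T$ preserves inequalities. It fixes the sequence $s_n$. Moreover,

$$(\alpha\bar s_n+\beta s_n)\,\bar s_{n+1}=\alpha\bar s_n,\qquad(\beta\bar s_n+\alpha s_n)\,\bar s_{n-1}=\beta\bar s_n .$$

Hence $T$ maps the sequence $\bar s_nf(n)$ to $\bar s_n\,E f(n-S_1)$. Now let

$$z_0(n)=\min(s_n,s_0)=s_0s_n+s_0\bar s_n\min(1,r^{-n}).$$

Since $r^j\Pr(S_k=j)=\Pr(S_k=-j)$, we find

$$(T^kz_0)(0)=s_0^2+s_0\bar s_0\,E\min(1,r^{S_k})=s_0\,(s_0+\bar s_0M_k).\tag{10}$$

In the ladder of Theorem 1, where $s_0=\pi$, put $z_k(n)=\Pr(Y_0\in B_n,\,Y_k\in B_0)$. The bracket in the definition of $T$, applied to $z_k$, is the difference of $P^k1_{B_0}$ across the edge $\{n-1,n\}$. The flow on that edge is $\Phi v_n$, so $z_{k+1}=Tz_k$. Thus (10) proves the second assertion.

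*Step 2: a two-set inequality.* Consider any $(q,a)$-strategy, and sets $B,U$ of masses $b,u$. For all paths $x,y$,

$$1_B(x)1_U(y)+1_U(x)1_B(y)\le1_{B\cup U}(x)1_{B\cup U}(y)+1_{B\cap U}(x)1_{B\cap U}(y)-1_{\{x=y\in B\triangle U\}} .$$

Take expectations at $(Y_0,Y_1)$. We have $F(C,C)\le q\mu(C)+\Phi\mu(C)^2$ for every $C$, and the chain stays put with probability at least $1-a$. By reversibility,

$$2F(B,U)\le q\,(b+u)+\Phi\,(b+u)^2-(1-a)\,|b-u| .\tag{11}$$

The first assertion is trivial if $\pi\ge\ell$, so assume $\pi<\ell$. Use Step 1 with $s_0=\pi/\ell$, and put $t_n=\ell s_n$.

Suppose that $b=t_n$ and $u=\ell y$, with $s_{n-1}\le y\le s_{n+1}$. Then $r\le u/b\le1/r$, so

$$(b+u)^2\le\frac{(1+r)^2}r\,bu=\frac{2bu}\ell .$$

Inserting this in (11) gives

$$\min(b,u)-F(B,U)\ge\frac\ell2\big[\Phi\,(s_n\bar y+y\bar s_n)-a\,|s_n-y|\big].$$

The bracket is linear in $y$ on each side of $s_n$. It equals $2\Phi v_n$ at $s_n$, and by (3) it vanishes at $s_{n\pm1}$. For other values of $u$ we still have $F(B,U)\le\min(b,u)$. So whenever $\mu(B)=t_n$, every $U$ satisfies

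$$F(B,U)\le\min(t_n,u)-\ell\,\Phi v_n\Lambda_n(u),\tag{12}$$

where $\Lambda_n$ is the tent function

$$\Lambda_n(u)=\frac{\min(t_n,u)-\min(t_{n-1},u)}{\ell m_{n-1}}-\frac{\min(t_{n+1},u)-\min(t_n,u)}{\ell m_n}.$$

*Step 3: iteration.* Let $U_{k,x}=\{P^k1_A>x\}$. Because $\mu$ is nonatomic,

$$H_k(n):=\sup_{\mu(B)=t_n}\int_BP^k1_A\,d\mu=\int_0^1\min\big(t_n,\mu(U_{k,x})\big)\,dx .$$

Also $\int_BP^{k+1}1_A\,d\mu=\int_0^1F(B,U_{k,x})\,dx$. Integrating (12) over $x$ therefore gives $H_{k+1}\le TH_k$. Since $H_0=\ell z_0$ and $t_0=\pi$, equation (10) yields

$$\pi p_k\le H_k(0)\le\ell\,(T^kz_0)(0)=\pi\,(s_0+\bar s_0M_k).\qquad\square$$

## 6 Discussion

### Error estimation

For $q=0.9$, the estimate in [1] is that correlation costs at most 20 times as many samples. The enclosure of Theorem 2, with albedo $9/11$, costs a factor of 109 in every pixel. For a pixel with $\pi=10^{-6}$, the worst case over all strategies with this $q$ lies between $199$ and $199.005$. If no path moves with probability above $1/4$, it lies between $49$ and $49.02$.

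The working bound of [1] corresponds to $a=1-q$. In that case almost every accepted mutation must leave any small set containing the current path.

### Comparison with spectral bounds

No sharpening of Cheeger's inequality, inserted in $\tau\le2/\mathrm{gap}-1$, can give Theorem 4. By Cramér's theorem, $M_k^{1/k}\to1-a+\sqrt{a^2-\Phi^2}$. Considering odd $k$ shows that the strategy of Theorem 1 has spectral gap at most $a-\sqrt{a^2-\Phi^2}$.

As $q\to1$, the spectral bound for this strategy is therefore at least $(4+o(1))\,a/\Phi^2$, twice the true value. The loss is greater for weak correlation. With $a=1$ and $q\to0$, the spectral bound is at least $1+2\sqrt q$, whereas Theorem 4 gives $1+4q+O(q^2)+5\sqrt\pi$.

### Detailed balance

The upper bound of Theorem 4 holds for $\limsup V(X)/(N\pi\bar\pi)$ even without reversibility. This follows from the forward-backward martingale decomposition [10], as we now check.

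The reversible operator $P_s=(P+P^*)/2$ has the same values of $q(B)$ and the same bound $a$. It has a spectral gap by [7], so some $h\in L^2(\mu)$ solves $h-P_sh=1_A-\pi$. Up to a term bounded in $L^2$, the error $X-N\pi$ is the average of

$$\sum_{j<N}\big(h(Y_{j+1})-Ph(Y_j)\big)\qquad\text{and}\qquad\sum_{j<N}\big(h(Y_{j-1})-P^*h(Y_j)\big).$$

Each sum has orthogonal terms. By convexity, their average has second moment at most $N(\|h\|^2-\|P_sh\|^2)$. This equals $N\pi\bar\pi$ times the value of $\tau$ for $P_s$.

### What remains open

The exact maximum in Theorem 4 is attained on a countable state space. On a nonatomic path space, Theorems 1 and 4 leave a gap of at most $\min(1,5\sqrt\pi)/a$. We do not know whether the value in Theorem 1 is exactly the maximum there.

We have also not determined the worst case for the variance summed over many small pixels. Theorem 2 shows that, as $q\to1$, all pixels can reach half of the single-pixel worst case at the same time.

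Finally, our $q$ is a property of all sets of paths and cannot be read off one pixel. The frozen chain of Section 2 shows that some assumption beyond the pixel's own correlation is unavoidable.
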